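\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Value of Haggling over Actions in One-Way Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a one-way game, a player who pays her opponent to change action gains nothing by committing to several offers for the same action. We ask what she gains when the offers may name different actions, compared with posting the best menu of payments. We assume that the opponent's default action is known and that no offer exceeds the proposer's benefit. The opponent's payoffs may be arbitrarily correlated across actions. With $n$ actions to propose, a fixed list of $k$ offers with random breakdown gains a factor $\Theta(\min\{n,\sqrt k\})$ in the extreme case, and this factor tends to exactly $n$ as $k$ grows. If the offers themselves are random, the factor is $\Theta(\sqrt k)$ already for two actions, and is therefore unbounded. It is sublinear in $k$ for each fixed $n$, and lies between $k/2$ and $k$ when $n$ is unrestricted. When the default action is private, we give a game in which haggling benefits both players although every menu that raises welfare hurts the proposer.
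\end{abstract}

\section{Introduction}

A negotiation usually has two things to settle: what will be done, and how much will be paid for it. When only the payment is open, a classical principle says that a proposer who can commit should state one price and refuse to move. Negotiators who are turned down, however, often come back with a different request.

One-way games, introduced by Abeliuk, Berbeglia and Van Hentenryck \cite{ABV}, are a natural setting for this behavior. The action of player $A$ affects player $B$, while nothing that $B$ does affects $A$. After a storm, for instance, a telephone operator may pay a power company to depart from its preferred repair plan. Several alternative plans would help the operator, and she does not know what each would cost the power company.

Abeliuk et al.\ study a multi-offer mechanism, in which $B$ commits to a list of offers and to a probability of breaking off after each rejection. They prove that it does no better than a single offer. All their offers, however, request the same action. This paper asks: \emph{how much are $k$ offers worth if $B$ may change the action that she requests?} Merely naming several actions can help $B$, so we compare with her best posted menu, which lists a payment for every action. Any gain over this benchmark is due to haggling.

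We first take $A$'s default action to be known and allow any joint distribution of her payoffs. As in \cite{ABV}, player $B$ can commit and never offers more than her own benefit. If the multi-offer mechanism ranges over $n$ actions, the largest ratio between $B$'s gain and her gain from the best menu is $\Theta(\min\{n,\sqrt k\})$. With unlimited offers the supremum is exactly $n$, so the result of \cite{ABV} is the case $n=1$ of a general formula.

The bound of $n$ disappears if $B$ also randomizes the content of her offers. For two actions the largest ratio becomes $\Theta(\sqrt k)$. In the mechanism that attains it, the offers for one action gradually reveal whether a generous offer for the other is coming, and $B$ charges for waiting to find out. The ratio is $O((k\ln k)^{1-1/n})$ for each fixed $n$, and $\Theta(k)$ when $n$ is unrestricted. We do not determine its order for fixed $n\ge3$.

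Section \ref{sec:model} sets up the model and Section \ref{sec:related} reviews earlier work. Section \ref{sec:schedule} analyzes the multi-offer mechanism with several actions, and Section \ref{sec:random} analyzes random offers. Section \ref{sec:private} treats private default actions, where haggling can be needed for a welfare improvement that $B$ is willing to propose.

\section{One-Way Games and Offers}\label{sec:model}

A one-way game has two risk-neutral players with finite action sets and independent private types. Their payoffs $u_A(s_A,\theta_A)$ and $u_B((s_A,s_B),\theta_B)$ are nonnegative. Without an agreement, $A$ plays a \emph{default action} $s_A^N(\theta_A)$ that maximizes her payoff. Since $\theta_B$ is irrelevant to $A$, we fix it throughout. For an action $i$ of player $A$, write
\[
b_i=\max_{s_B}u_B((i,s_B),\theta_B),\qquad
\Delta_A(i)=u_A(s_A^N(\theta_A),\theta_A)-u_A(i,\theta_A).
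\]
Until Section \ref{sec:private}, all types have the same default action $0$, and $B$ may propose the actions $1,\dots,n$. Her benefit from action $i$ is $\Delta_B(i)=b_i-b_0\ge0$.

An \emph{offer} proposes an action $i$ in return for a payment $\gamma\Delta_B(i)$ with $\gamma\in[0,1]$. We describe it by the part that $B$ keeps, $p=(1-\gamma)\Delta_B(i)\ge0$, and call $p$ its \emph{price}. Let
\[
v_i=\Delta_B(i)-\Delta_A(i).
\]
If the offer $(i,p)$ is accepted, then $A$ gains $v_i-p$ and $B$ gains $p$. Player $A$ thus behaves like a buyer with values $v=(v_1,\dots,v_n)$ who wants at most one item. We identify her type with $v$, say that she \emph{pays} $p$, and call $B$'s expected gain the \emph{revenue}.

Every distribution of $v$ whose coordinates stay below some $L>0$ arises in this way. Give $B$ one action, put $\|v\|=\max_i|v_i|$, and set
\begin{equation}\label{eq:embed}
u_A(0)=L+\|v\|,\qquad u_A(i)=v_i+\|v\|,\qquad b_0=0,\qquad b_i=L\quad(i\ge1).
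\end{equation}

\begin{defn}
A \emph{menu} is a set of offers made together, of which $A$ accepts at most one. We write $M$ for the supremum of the revenue over menus, and $S=\max_i\sup_{p}p\Pr[v_i\ge p]$ for the supremum over single offers. Clearly $S\le M$.
\end{defn}

Ties are resolved in $B$'s favor. This does not affect any supremum of revenues: after all prices are multiplied by $1-\varepsilon$, every best response pays at least $1-\varepsilon$ times as much as before.

\begin{example}
Let $v$ be $(1,0)$, $(0,3)$ or $(3,4)$ with equal probabilities, and consider any menu. If the first type pays a positive amount, action $1$ costs at most $1$, and the three types pay at most $1$, $3$ and $2$. Otherwise, either the other two types pay at most $3$ each, or only the third pays and she pays at most $4$. Hence $M\le2$.

Now let $B$ offer action $2$ at price $3$ and, after a rejection, offer action $1$ at price $1$ with probability $\frac12$. The last two types accept at once and the first type waits. The revenue is $13/6>M$.
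\end{example}

We use the one-dimensional principle in the following standard form.

\begin{lemma}[\cite{Myerson,RZ}]\label{lem:one}
Let $\zeta\ge0$ be a random variable, and let $O\subset[0,1]\times\mathbb R_+$ be a finite set containing a pair $(x,0)$. If $(x,r)\in O$ is chosen to maximize $\zeta x-r$, with any tie-breaking, then $\E[r]\le\sup_p p\Pr[\zeta\ge p]$.
\end{lemma}

\section{Related Work}\label{sec:related}

The optimality of a single price under commitment goes back to Stokey \cite{Stokey}, Myerson \cite{Myerson}, Riley and Zeckhauser \cite{RZ}, and Sobel and Takahashi \cite{ST}. Our benchmark $M$ is the value of the unit-demand pricing problem \cite{CHK}, which Abeliuk et al.\ suggest as a mechanism for one-way games.

The principle is known to fail for several goods. Thanassoulis \cite{Than} shows that a seller of substitutes can profit from lotteries. Closest to Section \ref{sec:schedule}, Rochet and Thanassoulis \cite{RT} show that a seller of two products can profit from changing prices over time. To our knowledge, the largest possible gain from a sequence of offers for substitutes has not been determined.

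For general lotteries, Briest, Chawla, Kleinberg and Weinberg \cite{BCKW} prove that the gain over posted prices is unbounded, and Hart and Nisan \cite{HN} prove this for two goods. Their buyer selects a lottery and is bound by its result. Player $A$ only says yes or no to a definite action at a definite price, so their lower bounds do not carry over. For independent values, Chawla, Malec and Sivan \cite{CMS} show that lotteries gain only a constant factor. Correlation is therefore necessary for our lower bounds.

We borrow three ideas. Placing types on widely separated scales comes from \cite{BCKW,HN}. Discounting prices to absorb small errors in incentives is a standard device (see \cite{BBHM,CHK}). That a bounded martingale can travel a distance of order $\sqrt k$ in $k$ steps is the phenomenon studied by Mertens and Zamir \cite{MZ}.

\section{Multi-Offer Mechanism with Several Actions}\label{sec:schedule}

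A \emph{schedule} is the multi-offer mechanism of \cite{ABV} with the action allowed to vary.
\begin{enumerate}
\item Player $B$ commits to offers $(i_1,p_1),\dots,(i_k,p_k)$ and numbers $1=q_1\ge\dots\ge q_k>0$.
\item In round $t$, player $A$ accepts or rejects $(i_t,p_t)$. Acceptance ends the negotiation.
\item After a rejection in round $t<k$, the next round takes place with probability $q_{t+1}/q_t$.
\item If the negotiation ends without an agreement, $A$ plays her default action.
\end{enumerate}
Round $t$ is available with probability $q_t$. Player $A$ therefore aims for an offer maximizing $q_t(v_{i_t}-p_t)$, provided that this quantity is nonnegative. We denote the revenue by $R$.

\begin{defn}
Let $\alpha(n,k)$ be the supremum of $R/M$ over all games with $n$ actions to propose and $M>0$, and over all schedules with at most $k$ offers.
\end{defn}

This quantity is at least $1$ and is nondecreasing in both arguments.

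\subsection{Upper Bound}

\begin{proposition}\label{prop:easy}
Every schedule satisfies $R\le kS$ and $R\le nS$.
\end{proposition}
\begin{proof}
Round $t$ earns at most $p_t\Pr[v_{i_t}\ge p_t]\le S$, which gives the first bound. For the second, fix an action $i$. A type who aims for action $i$ maximizes $v_ix-r$ over $(0,0)$ and the pairs $(q_t,q_tp_t)$ with $i_t=i$. By Lemma \ref{lem:one} with $\zeta=\max\{v_i,0\}$, such types contribute at most $S$.
\end{proof}

The next bound comes from a dichotomy. If $A$ keeps a large surplus, a single offer at a higher price does well. If she keeps a small one, then offers with similar values of $q_t$ can be posted together with little loss.

\begin{lemma}\label{lem:sqrt}
For every $K\ge1$, every schedule satisfies $R\le 8KM+kS/K$.
\end{lemma}
\begin{proof}
The types who aim for offer $t$ and have $v_{i_t}>Kp_t$ contribute at most $p_t\Pr[v_{i_t}\ge Kp_t]\le S/K$. Over all $t$, this is at most $kS/K$.

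For $s\in(0,1]$, let $\mathcal M_s$ be the menu of offers $(i_j,p_j/2)$ with $q_j\ge s$. Consider a remaining type who aims for offer $t$, and write $q=q_t$, $p=p_t$ and $\sigma=v_{i_t}-p$. We may assume $p>0$, and we have $0\le\sigma\le(K-1)p$.

If $s\le q$, she can gain $\sigma+p/2>0$ in $\mathcal M_s$, so she accepts some entry $j$. Her optimality in the menu and in the schedule gives
\[
v_{i_j}-p_j/2\ge\sigma+p/2,\qquad v_{i_j}-p_j\le q\sigma/q_j\le q\sigma/s .
\]
Subtracting, we find that her payment in $\mathcal M_s$ satisfies
\[
\frac{p_j}{2}\ \ge\ p\left(\frac12-(K-1)\Bigl(\frac qs-1\Bigr)\right).
\]
The right side is concave in $s$. It equals $p/2$ at $s=q$ and is nonnegative at $s=q-q/(2K)$. Its integral between these two points is thus at least $qp/(8K)$.

Her expected payment in the schedule is $qp$. The menu $\mathcal M_s$ with uniformly random $s$ earns at most $M$, so the remaining types contribute at most $8KM$.
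\end{proof}

\subsection{Lower Bound}

All our lower bounds use one construction. Take vectors $w^1,\dots,w^J\in[0,1]^n$, not all zero, and a \emph{rate} $\pi\in(0,1]$. For large $Z$, let \emph{type $j$} be $v=Z^jw^j$, with probability $Z^{-j}$. The remaining probability goes to $v=0$. Each offer carries a \emph{label} in $\{0,\dots,J\}$. Label $0$ means price $0$, and label $j\ge1$ means price $\pi Z^j$. The price thus reveals the label.

Fix a finitely supported distribution of sequences of actions and labels. In the \emph{limit problem} of type $j$, she has values $w^j$ and observes the sequence one offer at a time. Offers with smaller labels are free, those with label $j$ cost $\pi$, and those with larger labels cannot be accepted. Let $r_j$ be the least expected payment of an optimal acceptance rule in this problem. Also let
\begin{equation}\label{eq:G}
G=\max\ \sum_{j\in I}\Bigl(w^j_{i(j)}-\max_{j'\in I,\ j'<j}w^j_{i(j')}\Bigr)^+ .
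\end{equation}
The outer maximum is over sets $I$ of types and assignments of an action $i(j)$ to each $j\in I$. An empty inner maximum is $0$. Note that only the first type assigned to a given action can contribute a positive term.

\begin{lemma}\label{lem:scale}
For all sufficiently large $Z$, we have $R\ge\sum_j r_j$ and $M\le G+J/Z$.
\end{lemma}
\begin{proof}
Divide the payoffs of type $j$ by $Z^j$. Larger labels then cost at least $\pi Z>1$ and are never accepted. Smaller labels cost at most $1/Z$. There are finitely many acceptance rules, so for large $Z$ every optimal rule is also optimal in the limit problem. Type $j$ then pays at least $r_jZ^j$ in expectation and contributes at least $r_j$.

Given a menu, let $I$ be the set of types who accept an offer, and let type $j$ take action $i(j)$ at price $P_j\le Z^jw^j_{i(j)}$. For $j'<j$ in $I$, she does not prefer the choice of $j'$. Hence
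\[
P_j\le P_{j'}+Z^j\bigl(w^j_{i(j)}-w^j_{i(j')}\bigr),\qquad\text{where }P_{j'}\le Z^{j-1}.
\]
So $Z^{-j}P_j$ exceeds the $j$th term of \eqref{eq:G} by at most $1/Z$.
\end{proof}

\begin{theorem}\label{thm:schedule}
For all $n,k\ge1$,
\[
\tfrac17\min\{n,\sqrt k\}\ \le\ \alpha(n,k)\ \le\ \min\{n,6\sqrt k\},
\qquad\text{and}\qquad \lim_{k\to\infty}\alpha(n,k)=n .
\]
\end{theorem}
\begin{proof}
Proposition \ref{prop:easy} gives the bound $n$, and also the bound $6\sqrt k$ when $k<8$. For $k\ge8$, Lemma \ref{lem:sqrt} with $K=\sqrt{k/8}$ gives $R\le2\sqrt{8k}\,M\le6\sqrt k\,M$.

For the lower bound, fix $m\ge1$ and $0<\pi<\delta<1$. The types are the pairs $(\ell,i)$ with $1\le\ell\le m$ and $1\le i\le n$, numbered lexicographically. The vector of type $(\ell,i)$ has entry $1$ at action $i$ and $1-\delta$ elsewhere. For each pair, the schedule has one offer of action $i$ with label $(\ell,i)$, available with probability $Q_\ell=(1-\delta)^{m-\ell}$. The offers are made in order of decreasing $\ell$.

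In her limit problem, type $(\ell,i)$ obtains $Q_\ell(1-\pi)$ from her own offer. An offer with a smaller label has a different action or a smaller level, so it gives her at most $Q_\ell(1-\delta)$. She therefore pays $Q_\ell\pi$.

In \eqref{eq:G}, the first term is at most $1$. At most $n-1$ other terms are positive, and each is at most $\delta$. We apply Lemma \ref{lem:scale}, let $Z\to\infty$ and then let $\pi\to\delta$, to obtain
\begin{equation}\label{eq:rr}
\alpha(n,nm)\ \ge\ \frac{n\delta\sum_\ell Q_\ell}{1+(n-1)\delta}
=\frac{n\bigl(1-(1-\delta)^m\bigr)}{1+(n-1)\delta}.
\end{equation}
Letting $m\to\infty$ and then $\delta\to0$ proves the limit.

Finally, put $d=\min\{n,\lfloor\sqrt k\rfloor\}\ge\frac12\min\{n,\sqrt k\}$. If $d=1$, the lower bound follows from $\alpha\ge1$. Otherwise \eqref{eq:rr} with $d$ actions, $m=d$ and $\delta=1/d$ gives $\alpha(n,k)\ge d(1-1/e)/2\ge2d/7$.
\end{proof}

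Reading $q_t$ as a common discount factor gives a statement about pricing over time. A seller of $n$ costless substitutes who commits to a price path can earn arbitrarily close to $n$ times her best revenue from constant prices, and never more.

\section{Random Offers}\label{sec:random}

In a schedule, chance decides only when the negotiation ends. A \emph{protocol} also lets chance decide what is offered.
\begin{enumerate}
\item Player $B$ commits to a finitely supported distribution over sequences of at most $k$ offers.
\item A sequence is drawn, independently of $v$, and shown to $A$ one offer at a time.
\item Player $A$ may accept the current offer, which ends the negotiation. Rejected offers expire.
\item If the sequence runs out, $A$ plays her default action.
\end{enumerate}

\begin{defn}
Let $\beta(n,k)$ be defined as $\alpha(n,k)$, with protocols in place of schedules.
\end{defn}

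Lemma \ref{lem:one} gives $\beta(1,k)=1$. Each round still earns at most $S$, so $\beta(n,k)\le k$.

\subsection{Lower Bounds}

\begin{lemma}\label{lem:walk}
For all $k$, we have $\beta(2,k)\ge\sqrt k/24$.
\end{lemma}
\begin{proof}
We may assume $k>24^2$. Put $N=\lceil\sqrt{2k}\rceil$ and $\delta=1/(2N)$, and fix a rate $\pi<\delta$. Let $Y_0=\frac12,Y_1,\dots,Y_{k-1}$ be a symmetric random walk with steps $\pm\delta$, absorbed at $0$ and $1$. Since $\E[(Y_t-\frac12)^2]\le t\delta^2$, we have
\begin{equation}\label{eq:alive}
\Pr[0<Y_t<1]\ge1-4t\delta^2\ge\tfrac12 .
\end{equation}

The types are the pairs $(t,y)$ with $1\le t\le k-1$ and $y\in\{0,\delta,\dots,1\}$, numbered lexicographically. Their vectors are $w^{(t,y)}=(\min\{y+\delta,1\},\,1)$. In round $t\le k-1$, player $B$ offers action $1$ with label $(t,Y_t)$. Then, with probability $Y_{k-1}$, she makes a last offer of action $2$ with label $0$.

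Fix a type $(t,y)$ with $x=y+\delta<1$, and a history with $Y_{t-1}=x$ and $Y_t=y$. We claim that along this history, every optimal rule of her limit problem accepts exactly in round $t$.

In round $t$, accepting gives $x-\pi>y$. Rejecting leaves only the last offer, which is worth $\E[Y_{k-1}\mid Y_t=y]=y$. So she accepts if she reaches round $t$.

In an earlier round, accepting gives $x$. She can instead proceed to round $t-1$ and accept there for free if $Y_{t-1}\ne x$, which also gives $x$. If $Y_{t-1}=x$, she observes one more step. She then accepts after a step down, and waits for the last offer after a step up. This gives
\[
\tfrac12(x-\pi)+\tfrac12(x+\delta)>x .
\]
The event $Y_{t-1}=x$ has positive conditional probability at every earlier point of the history. Rejecting is therefore strictly better there, and the claim follows.

Thus $r_{(t,y)}\ge\frac\pi2\Pr[Y_{t-1}=x]$, and \eqref{eq:alive} gives $\sum_jr_j\ge(k-1)\pi/4$. With two actions, $G\le2$. Applying Lemma \ref{lem:scale} and letting $\pi\to\delta$, we get $\beta(2,k)\ge(k-1)/(16N)\ge\sqrt k/24$.
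\end{proof}

With many actions, each round can bring decisive news to some type.

\begin{lemma}\label{lem:tree}
For integers $d\ge4$ and $k\ge2$, we have $\beta(d^{k-1}+1,k)\ge(1-3/d)\,k/2$.
\end{lemma}
\begin{proof}
Take the complete $d$-ary tree of depth $k-1$. The actions are its leaves and one further action $*$. The types are its nodes, numbered in order of nondecreasing depth. The root values every leaf at $1$ and $*$ at $0$. Any other node values the leaves in its own subtree at $0$, all other leaves at $1$, and $*$ at $1-2/d$. The rate is $\pi=1-3/d$.

Player $B$ draws a uniform leaf $\ell$. In round $t\le k-1$ she offers $*$, labeled by the node of depth $t$ on the path to $\ell$. In round $k$ she offers $\ell$, labeled by the root.

The root type accepts the last offer and pays $\pi$. Consider the limit problem of a node $j$ of depth $t\ge1$. At a proper ancestor of $j$, waiting for the last offer is worth at least $1-1/d$, so she rejects $*$. At $j$ itself, the later offers of $*$ are unavailable and the last offer is worthless, so she accepts. Hence $r_j\ge\pi d^{-t}$, and $\sum_jr_j\ge k\pi$.

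It remains to show that $G\le2$. At most one positive term of \eqref{eq:G} uses $*$, so we may assume that at least two use leaves. Let the first two such leaves be $\ell$ and $\ell'$, with $\ell'$ assigned to $j$. The subtree of $j$ contains $\ell$ but not $\ell'$. A node whose subtree contains both is then a proper ancestor of $j$ and precedes it. So every type after $j$ values $\ell$ or $\ell'$ at $1$ and contributes nothing.

If $*$ is not assigned before $j$, the sum is therefore at most $2$. If it is, then $j$ contributes at most $2/d$, and the sum is at most $1+(1-2/d)+2/d=2$. Lemma \ref{lem:scale} completes the proof.
\end{proof}

\subsection{Upper Bounds}

Our plan is to round the types onto a few rays and apply Lemma \ref{lem:one} to each ray. The difficulty is that a small rounding error may lead $A$ to accept an early cheap offer, which loses all her later payments. We avoid this by rounding only in ways that make her more willing to wait.

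We may assume $v\ge0$. Indeed, an optimal rule never accepts an action of negative value, and it remains optimal when such values are raised to $0$. Put $z=\max_iv_i$. The menu that gives every action the same price shows that
\begin{equation}\label{eq:tail}
x\Pr[z\ge x]\le M\qquad\text{for all }x\ge0 .
\end{equation}

An \emph{outcome} $o$ is either a pair of a round $t(o)$ and an action, whose value we denote by $v(o)$, or the disagreement $\bot$. We set $t(\bot)=k+1$ and $v(\bot)=0$. For an acceptance rule $\tau$, let $p_\tau$ be the price paid, which is $0$ under disagreement.

\begin{defn}
A \emph{patient perturbation} of $v$ is a function $h(o)=f(v(o))+\lambda(o)$, where $f$ is convex and nondecreasing on $[0,z]$, and $\lambda(o)\le\lambda(o')$ whenever $t(o)<t(o')$. Its \emph{width} is $\max h-\min h$.
\end{defn}

\begin{lemma}\label{lem:compare}
Fix a type $v$, an optimal rule $\tau$ for it, and a patient perturbation $h$ of width at most $\eta$. Let $\tau'$ be an optimal rule for a player who values outcomes at $2v(o)+h(o)$. Then $\E[p_{\tau'}]\ge\E[(p_\tau-\eta)^+]$.
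\end{lemma}
\begin{proof}
On sequences where neither rule accepts, both pay nothing. Otherwise, condition on the history up to the first offer that at least one rule accepts. Let $a,g,r$ be the conditional expectations of $v(o)$, $h(o)$ and the payment under $\tau$. Define $a',g',r'$ likewise for $\tau'$. Both rules reach this history and are optimal from it, so
\begin{equation}\label{eq:two}
a'-a\ \le\ r'-r\ \le\ 2(a'-a)+g'-g .
\end{equation}
Substituting the first inequality into the second gives $r'-r\ge g-g'$.

If $\tau$ accepts the current offer, at price $p$, then $r'\ge p-\eta$. Since $r'\ge0$, we get $r'\ge(p-\eta)^+$.

Otherwise only $\tau'$ accepts, and it suffices to show $r'\ge r$. If $a'\ge a$, this follows from \eqref{eq:two}. If $a'<a$, then by Jensen's inequality the expectation of $f(v(o))$ under $\tau$ is at least $f(a)\ge f(a')$. Here $a'$ is the value of the current offer. Moreover, $\tau$ ends in a later round, so its $\lambda$ term is at least that of $\tau'$. Hence $g\ge g'$, and $r'\ge r$.
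\end{proof}

\begin{lemma}\label{lem:cover}
Let $\Phi$ be a finite set of functions from outcomes to $[0,1]$, and let $C,\kappa>0$. Suppose that every type with $z>0$ has a patient perturbation $h$ of width at most $\kappa z$ such that $2v+h=\zeta\varphi+c$, for some $\varphi\in\Phi$, $\zeta\in[0,Cz]$ and $c\in\mathbb R$. Then every protocol satisfies
\[
R\le\bigl(2C|\Phi|+2k\kappa\bigr)M .
\]
\end{lemma}
\begin{proof}
Every price satisfies $p\le2(p-\kappa z)^++p\,\mathbf 1[p\le2\kappa z]$. By \eqref{eq:tail}, the second term contributes at most $2\kappa M$ in each round.

By Lemma \ref{lem:compare}, the first term contributes at most twice the expected payment of the perturbed types. Those with a given $\varphi$ maximize $\zeta x-r$ over the pairs $(x,r)=(\E[\varphi(o)],\E[p_\tau])$ generated by acceptance rules. Set $\zeta=0$ for all other types. Then Lemma \ref{lem:one} and \eqref{eq:tail} bound the expected payment for this $\varphi$ by $CM$. We conclude by summing over $\Phi$.
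\end{proof}

\begin{theorem}\label{thm:random}
Protocols satisfy the following bounds.
\begin{enumerate}
\item For all $k$, we have $\sqrt k/24\le\beta(2,k)\le13\sqrt k$.
\item For each fixed $n\ge3$, we have $\beta(n,k)\ge\sqrt k/24$ and $\beta(n,k)=O\bigl((k\ln k)^{1-1/n}\bigr)$.
\item For all $k$, we have $k/2\le\sup_n\beta(n,k)\le k$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds follow from Lemmas \ref{lem:walk} and \ref{lem:tree}, and we have already seen that $\beta(n,k)\le k$. Two upper bounds remain.

\emph{Two actions.} Fix an integer $N\ge1$, and suppose by symmetry that $v_1\le v_2=z$. Put
\[
\ell=\lfloor Nv_1/z\rfloor,\qquad \eta=2v_1-2z\ell/N\in[0,2z/N].
\]
Let $f(y)=\eta\,(y-v_1)^+/(z-v_1)$, or $f=0$ if $v_1=z$, in which case $\eta=0$. Let $\lambda(\bot)=\eta$, and let $\lambda=0$ elsewhere. This perturbation is patient and has width $\eta$. The function $2v+h-\eta$ equals $0$ at $\bot$, equals $2z\ell/N$ at action $1$, and equals $2z$ at action $2$.

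Lemma \ref{lem:cover} thus applies with $|\Phi|=2N+1$, $C=2$ and $\kappa=2/N$. For $N=\lceil\sqrt{k/2}\rceil$ it gives
\[
R/M\le8N+4+4k/N\le8\sqrt{2k}+12 .
\]
This is at most $13\sqrt k$ when $k\ge169$. For smaller $k$, we use $R/M\le k$.

\emph{Any fixed number of actions.} Fix $0<\varepsilon\le1/n$, and put $\rho=1+\varepsilon$ and $\delta=\varepsilon/k$. Sort the values as $y_1\le\dots\le y_n=z$, and let $y_0=0$. Choose slopes $s_j\in[2\rho^{j-1},2\rho^j)$ such that each
\[
D_j=s_j(y_j-y_{j-1})
\]
is zero or an integer power of $\rho$. Let $F$ be the continuous function with $F(0)=0$ and slope $s_j$ on $[y_{j-1},y_j]$. Then $f(y)=F(y)-2y$ is convex and nondecreasing, and it varies by at most $2(\rho^n-1)z\le4n\varepsilon z$.

Put $D=\max_jD_j\le6z$. Let $\widetilde F(y_j)$ be the sum $D_1+\dots+D_j$ with all terms smaller than $\delta D/n$ left out. Then $0\le F-\widetilde F\le\delta D$ at every $y_j$. Define
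\[
\lambda(o)=\widetilde F(v(o))-F(v(o))+\delta D\,t(o).
\]
One extra round adds $\delta D$, which outweighs any change in $\widetilde F-F$. So $h(o)=f(v(o))+\lambda(o)$ is patient. Its width is at most $4n\varepsilon z+(k+1)\delta D\le16n\varepsilon z$. Moreover,
\[
2v(o)+h(o)=\widetilde F(v(o))+\delta D\,t(o)\in[0,(n+2)D].
\]

Write this function as $\zeta\varphi$ with $\zeta=(n+2)D\le6(n+2)z$. The function $\varphi$ is determined by the order of the actions and by the ratios $D_j/D$ of the terms that were kept. One ratio equals $1$. Each of the others is left out or is a power of $\rho$ in $[\delta/n,1]$. Hence
\[
|\Phi|\le n\cdot n!\,\bigl(2+\log_\rho(n/\delta)\bigr)^{n-1}.
\]
Lemma \ref{lem:cover} gives $R/M=O\bigl((\varepsilon^{-1}\ln(k/\varepsilon))^{n-1}+k\varepsilon\bigr)$, with a constant depending only on $n$. For large $k$, we take $\varepsilon=k^{-1/n}(\ln k)^{1-1/n}$.
\end{proof}

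\section{Private Default Actions}\label{sec:private}

We now let $s_A^N$ depend on $\theta_A$, and allow an offer for action $i$ to transfer any amount in $[0,b_i]$ to $A$. The upper bounds persist for $B$'s total payoff.

\begin{proposition}
In any one-way game, let $M^+$ be the supremum of $B$'s expected payoff over menus on all of $A$'s actions. A schedule with $k$ offers involving $n$ actions gives $B$ at most $(\alpha(n,k)+1)M^+$. Such a protocol gives her at most $(\beta(n,k)+1)M^+$.
\end{proposition}
\begin{proof}
Define the price of an offer as $b_i$ minus the transfer, and put $v_i=b_i-\Delta_A(i)$. Player $A$ faces the same problem as before. Player $B$ receives the revenue $R$ from agreements, and at most $\E[b_{s_A^N}]$ from disagreements. Since payoffs are nonnegative, $M\le M^+$. The menu that lists every action with transfer zero leads $A$ to select an action that maximizes her payoff, so $\E[b_{s_A^N}]\le M^+$ as well.
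\end{proof}

No such bound holds for $B$'s improvement over the equilibrium without payments. The reason is that $B$ may now pay for an action that $A$ would have taken anyway.

\begin{theorem}
There is a one-way game with three actions for $A$ and a private default action that has the following properties, relative to the equilibrium without payments. No menu raises $B$'s expected payoff, and every menu that raises expected social welfare strictly lowers her payoff. Some schedule strictly raises the expected payoffs of both players.
\end{theorem}
\begin{proof}
The proof of Theorem \ref{thm:schedule} gives a distribution on some square $[0,V]^2$ and a schedule with $R>M$. Choose $c$ with $M<c<R$. Build the game \eqref{eq:embed} with $L$ larger than $V$ and all the prices, and so large that $M-c+cV/L<0$.

Define $\mu$ by $\mu L=(1-\mu)c$. With probability $\mu$, replace $A$'s type by a \emph{volunteer}, who has $u_A(0)=0$ and $u_A(1)=u_A(2)=1$. The volunteer gives $B$ the payoff $L$ without being paid, and she already maximizes social welfare.

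A menu that moves no other type away from action $0$ raises neither welfare nor $B$'s payoff. A menu that does move such a type contains a transfer of at least $L-V$, and the volunteer collects at least this much. It therefore changes $B$'s payoff by at most
\[
(1-\mu)M-\mu(L-V)=(1-\mu)(M-c+cV/L)<0 .
\]
The schedule changes $B$'s payoff by at least $(1-\mu)R-\mu L=(1-\mu)(R-c)>0$. No type of $A$ loses from it, and the volunteer receives a positive transfer.
\end{proof}

\section{Discussion}

The equivalence of single and multiple offers in one-way games depends on keeping the requested action fixed. With two actions, a schedule can nearly double the gain from the best menu, and random offers can multiply it by any factor. In both mechanisms $A$ only answers yes or no, and every agreement leaves her at least as well off as her default action.

The main open problem is the order of $\beta(n,k)$ for fixed $n\ge3$. In particular, we do not know whether it is always $O(\sqrt k)$. Our lower bounds also use values spread over a very wide range, and it would be useful to know the tight ratios when that range is bounded. Finally, all our mechanisms rely on commitment. How much of the gain survives when $B$ can revise her offers remains to be understood.

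\end{document}
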